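# When Does the Characteristic Time Control (Sticky) Track-and-Stop?

Claude

*Autonomous unpublished manuscript*

## Abstract

The characteristic time $T^\star$ of a pure exploration problem determines its sample complexity as the risk $\delta$ tends to zero. At finite confidence, the known bounds for Track-and-Stop and Sticky Track-and-Stop also involve constants of the reward model, and they assume sub-Gaussian arms with bounded means. We ask for which exponential families $T^\star$ is enough, and prove that these are exactly the families of bounded skewness, that is, those with a self-concordant log-partition function. In such a family, Track-and-Stop has an asymptotically optimal bound that depends on a single-answer problem only through $T^\star$ and the number $K$ of arms. In every other family, no algorithm has a bound in these quantities. We then give upper and lower bounds for all families, with universal constants, in terms of a capped characteristic time. Against this benchmark Track-and-Stop can lose a factor $\log K$, and capping the divergence in its sampling rule removes the loss.

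## 1 Introduction

In fixed-confidence pure exploration, a learner samples $K$ distributions from an exponential family until it can answer a question about their means $\boldsymbol\mu$ with error probability at most $\delta$. As $\delta\to0$, the optimal expected number of samples is equivalent to $T^\star(\boldsymbol\mu)\log(1/\delta)$. Track-and-Stop (TaS; Garivier & Kaufmann, 2016) attains this rate when the correct answer is unique. Sticky Track-and-Stop (S-TaS; Degenne & Koolen, 2019) attains it when several answers may be correct.

Poiani et al. (2025) gave the first finite-confidence bounds for both algorithms. They assume that the family is sub-Gaussian and that all admissible means lie in a compact interval. Their bounds grow with the sub-Gaussian constant and with the ranges of the divergence and of the natural parameter on that interval.

Some such dependence is unavoidable. Testing whether a coin has bias $p$ or $e^{-1/p}$ has $T^\star\approx1$ at the first model when $p$ is small, yet the first head takes about $1/p$ tosses. This leads to the following question.

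> *For which exponential families does the characteristic time control the sample complexity at finite confidence, and what replaces it in the others?*

We first bound TaS and S-TaS without either assumption, using one local parameter of the true arms (Theorems 1 and 2). We then prove that a bound in terms of $K$, $T^\star$ and $\delta$ exists **if and only if the family has bounded skewness** (Theorem 3). Sub-Gaussianity is neither necessary nor sufficient: exponential arms qualify, and Bernoulli arms do not.

For the second half of the question, we cap the evidence that one sample can provide. The resulting characteristic times bound every algorithm from below (Theorem 4) and TaS from above (Theorem 5), with no constant depending on the family. The upper bound carries a logarithmic factor. We show that TaS does suffer such a loss (Theorem 6) and that a change of oracle avoids it (Theorem 7).

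### 1.1 Related Work

**Finite-Confidence Bounds.** The closest work is Poiani et al. (2025). We use their method of summing values of the allocation game, and their observation that a wrong answer has value zero at the true model. Degenne et al. (2019) analyze other algorithms under the same two assumptions, and both papers discuss how to drop boundedness for Gaussian arms. Other non-asymptotic analyses concern Gaussian arms (Barrier et al., 2022; Jourdan & Degenne, 2023) or involve further instance-dependent constants (Wang et al., 2021; Nguyen & Dam, 2026). Degenne & Serré (2026) show that $T^\star$ can fail even asymptotically in more general models. In our setting it is always the correct asymptotic constant.

**Self-Concordance and Hellinger Divergences.** We use self-concordance in the sense of Nesterov & Nemirovskii (1994). Conditions on standardized cumulants are known to make the divergence locally quadratic (Kakade et al., 2010). The different condition used for generalized linear bandits (Liu et al., 2024) holds for Bernoulli arms, so it does not suffice here. The idea of matching the order of a Hellinger divergence to the confidence level is due to Pensia et al. (2024), who use it to characterize fixed-sample tests between two simple hypotheses. We treat adaptive sampling, random stopping and composite alternatives. We are not aware of an earlier characterization of the families in which $T^\star$ suffices.

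## 2 Background

Arms belong to a non-degenerate exponential family with densities $f_\mu(x)=\exp(\nu_\mu x-b(\nu_\mu))$, indexed by the mean $\mu$. The family is regular, meaning that $\{b<\infty\}$ is open, and $\Theta$ is its full interval of means. The KL divergence is $d(x,\lambda)=b^*(x)-\nu_\lambda x+b(\nu_\lambda)$, where $b^*$ is the convex conjugate of $b$. Almost surely, an empirical mean $x$ lies in $\Theta$ or at an endpoint that is an atom. In the latter case $f_x$ is the density of the point mass at $x$, and the formula for $d$ remains valid.

A problem consists of a set $\mathcal M\subseteq\Theta^K$, a finite set $\mathcal I$ of answers, and correct answers $i^\star(\boldsymbol\mu)\subseteq\mathcal I$ for each $\boldsymbol\mu\in\mathcal M$. It is *single-answer* if every $i^\star(\boldsymbol\mu)$ is a singleton. An algorithm with stopping time $\tau_\delta$ is $\delta$-correct if it returns a wrong answer with probability at most $\delta$ on every model in $\mathcal M$. After $t$ rounds, the counts are $\boldsymbol N(t)$ and the empirical means are $\hat{\boldsymbol\mu}(t)$.

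**Additional Notation.** We write $\ell=\log(1/\delta)$, and $\Delta_K$ for the simplex. The notation $\widetilde{\mathcal O}$ hides universal constants and logarithmic factors. Let $\sigma_\mu$ be the standard deviation of $f_\mu$, and let $\psi_\mu(u)=\log\mathbb E_\mu e^{u(X-\mu)/\sigma_\mu}$. This function is strictly convex and tends to infinity at both ends of its domain. With $u=\sigma_\mu(\nu_\lambda-\nu_\mu)$ and $y=(x-\mu)/\sigma_\mu$,

$$d(\mu,\lambda)=\psi_\mu(u),\qquad d(x,\mu)=\psi_\mu^*(y),\qquad d(x,\lambda)=\psi_\mu^*(y)+\psi_\mu(u)-uy.\tag{1}$$

**Characteristic Time.** Let $\neg i=\{\boldsymbol\lambda\in\mathcal M:i\notin i^\star(\boldsymbol\lambda)\}$, assumed nonempty. Define

$$F_i(\boldsymbol x,\boldsymbol\omega)=\inf_{\boldsymbol\lambda\in\neg i}\sum_k\omega_kd(x_k,\lambda_k),\qquad G_i(\boldsymbol x)=\max_{\boldsymbol\omega\in\Delta_K}F_i(\boldsymbol x,\boldsymbol\omega),\qquad T^\star(\boldsymbol\mu)^{-1}=\max_iG_i(\boldsymbol\mu).$$

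The maximizing answers form the set $i_F(\boldsymbol\mu)$. We assume $T^\star(\boldsymbol\mu)<\infty$ and usually omit the argument.

**Track-and-Stop.** A *schedule* is a nonincreasing sequence $\epsilon_s\in(0,1/(2K)]$ with $S(t):=\sum_{s=0}^{t-1}\epsilon_s\to\infty$. The *standard* schedule is $\epsilon_s=(K^2+s)^{-1/2}/2$, and the *constant* schedule is $\epsilon_s=1/(2K)$.

For $s<K$, the weights $\boldsymbol\omega(s)$ are uniform. Afterwards, $\boldsymbol\omega(s)$ is any measurable maximizer of $\max_iF_i(\hat{\boldsymbol\mu}(s),\cdot)$ on $\Delta_K$. The next arm is

$$A_{t+1}\in\arg\max_k\sum_{s=0}^t\tilde\omega_k(s)-N_k(t),\qquad\tilde\omega_k(s)=(1-K\epsilon_s)\omega_k(s)+\epsilon_s.$$

Thus we force exploration by mixing, as Ménard (2019) does, and not by the original $\ell_\infty$ projection. That projection may send $(1-2\epsilon,2\epsilon,0)$ to $(1-2\epsilon,\epsilon,\epsilon)$, and halving a small weight matters when divergences are unbounded. The empirical means are never projected.

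The algorithm stops at the first $t\ge K$ with $\max_iF_i(\hat{\boldsymbol\mu}(t),\boldsymbol N(t))\ge\beta_{t,\delta}$ and returns a maximizer. We use

$$\beta_{t,\delta}=\ell+K\log\big(30(1+\ell/K)t^2\big),$$

which ensures $\delta$-correctness for every family and sampling rule (Lemma 8).

**Sticky Track-and-Stop.** Let $C_s=\{\boldsymbol\lambda\in\mathcal M:\sum_kN_k(s)d(\hat\mu_k(s),\lambda_k)\le8K\log s\}$. S-TaS selects the first answer $i_s$ of $\bigcup_{\boldsymbol\lambda\in C_s}i_F(\boldsymbol\lambda)$ in a fixed order, or any answer if $C_s$ is empty. Its weights $\boldsymbol\omega(s)$ maximize $F_{i_s}(\hat{\boldsymbol\mu}(s),\cdot)$. The other rules are unchanged.

## 3 Non-Asymptotic Analysis in Every Exponential Family

Let $\kappa(\mu)$ be the smallest $\kappa\ge1$ such that $\psi_\mu$ is finite and $1/4\le\psi_\mu''\le4$ on $[-1/\kappa,1/\kappa]$. It is always finite, since $\psi_\mu''(0)=1$. Set

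$$H=K+T^\star+\max_k\kappa(\mu_k)^2.$$

**Theorem 1 (Non-Asymptotic Bound for TaS).** *On every single-answer problem, TaS satisfies $\mathbb E_{\boldsymbol\mu}[\tau_\delta]\le T_0(\delta)+K+2$, where*

$$T_0(\delta)=\sup\{t\in\mathbb N:t\le T^\star\beta_{t,\delta}+g(t)\},\qquad g(t)=KS(t)+650\sqrt{Ht\log(t)/\epsilon_t}.$$

For the standard schedule, $S(t)\le\sqrt t$ and $1/\epsilon_t\le2(K+\sqrt t)$. Hence

$$\mathbb E_{\boldsymbol\mu}[\tau_\delta]\le T^\star\ell+\widetilde{\mathcal O}\big(\sqrt H\,(T^\star\ell)^{3/4}+H^2\big).\tag{2}$$

**Theorem 2 (Non-Asymptotic Bound for S-TaS).** *Let $\eta_{\boldsymbol\mu}=1-T^\star\max_{i\notin i_F(\boldsymbol\mu)}G_i(\boldsymbol\mu)\in(0,1]$, where an empty maximum is zero. On every problem, S-TaS satisfies the bound of Theorem 1 with $g(t)$ increased by $10^8KH\log(t)/(\eta_{\boldsymbol\mu}^2\epsilon_t)$.*

The parameter $\kappa$ concerns the true arms only, so the alternatives may lie anywhere in $\Theta^K$. For Bernoulli and Poisson arms, $|b'''|\le b''$ gives $\kappa(\mu)^2\le\max\{1,\sigma_\mu^{-2}\}$. In particular, Theorem 1 covers best-arm identification over the full parameter spaces of these families. We have not optimized numerical constants.

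**Proof Sketch.** The family $d(\cdot,\lambda)$ need not have a Lipschitz constant that is uniform in $\lambda$. However, the cross term $uy$ in (1) is large only when $d(\mu,\lambda)$ is large too. This gives a *relative* error bound that is uniform in $\lambda$, and such a bound survives the infimum defining $F_i$. Each $\boldsymbol\omega(s)$ is therefore nearly optimal at the true model, and superadditivity lets us sum the values. For S-TaS, the same estimate shows that the selected answer becomes constant. Full proofs are in Appendices A and B.

## 4 A Dichotomy for Exponential Families

The absolute skewness of $f_\mu$ and its supremum are

$$\gamma(\mu)=\frac{|\mathbb E_\mu(X-\mu)^3|}{\sigma_\mu^3}=\frac{|b'''(\nu_\mu)|}{b''(\nu_\mu)^{3/2}},\qquad\gamma=\sup_{\mu\in\Theta}\gamma(\mu).$$

The condition $\gamma<\infty$ says that $b$ is self-concordant with some constant. Since $\gamma(\mu)=2|\mathrm d\sigma_\mu/\mathrm d\mu|$, it also says that the standard deviation is a Lipschitz function of the mean.

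**Theorem 3 (Dichotomy).** *Fix a regular exponential family.*

1. *If $\gamma<\infty$, then TaS with the standard schedule satisfies (2) on every single-answer problem, with $H\le K+T^\star+\max\{1,\gamma^2\}$.*
2. *If $\gamma=\infty$, then for all $T,M>0$ and $\delta\le1/6$ there is a problem with one arm and two models, one of which has $T^\star=T$ and forces $\mathbb E[\tau_\delta]\ge M$ for every $\delta$-correct algorithm.*

There is no intermediate case. If the two-model problems with a single value of $T^\star$ have bounded sample complexity at a single risk $\delta\le1/6$, then TaS satisfies (2) uniformly over all single-answer problems and all risks.

The first case contains the Gaussian family and the Gamma families of fixed shape. It also contains every family generated by a log-concave density, for which $\gamma\le2$ (Bubeck & Eldan, 2015). The Bernoulli, Poisson and negative binomial families fall in the second case.

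**Proof Sketch.** Bounded skewness bounds $\kappa$, which gives the first part. For the second, tilt a highly skewed distribution equally in both directions, until the two tilts reach a prescribed small Hellinger distance. Large skewness forces this to happen at a tiny tilt, so the distance must come from the far tails. The likelihood ratio is very large there, and one of the two KL divergences is large as well. The pair looks easy according to $T^\star$ but is hard to test. The full proof is in Appendix C.

**Other sampling rules.** When $\gamma<\infty$, the existence of *some* bound in $K,T^\star,\delta$ needs only forced exploration (Appendix C). That form of the dichotomy therefore also holds for multiple-answer problems and for the original $\ell_\infty$ projection.

## 5 Non-Asymptotic Analysis with Capped Divergences

In this section problems are single-answer and the family is arbitrary. For real $m\ge2$, define

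$$d_m(\mu,\lambda)=m\Big(1-\int f_\mu^{1-1/m}f_\lambda^{1/m}\Big).$$

This is a Hellinger divergence of order $1-1/m$. It is the mean of the log-likelihood ratio after applying the soft cap $z\mapsto m(1-e^{-z/m})$.

Let $F_i^m$ and the *capped characteristic time* $T_m$ be defined as $F_i$ and $T^\star$, with $d_m$ in place of $d$. By Lemma 4, $T_m$ decreases to $T^\star$, the product $(m-1)T_m$ is nondecreasing, and $mT_m\ge1$.

**Theorem 4 (Lower Bound).** *Every $\delta$-correct algorithm satisfies, for all $m\ge2$,*

$$\mathbb E_{\boldsymbol\mu}[\tau_\delta]\ge mT_m\,\delta^{1/m}\big(1-\delta^{1/m}-(2\delta)^{1-1/m}\big).$$

*In particular, $\mathbb E_{\boldsymbol\mu}[\tau_\delta]\ge\ell T_\ell/8$ whenever $\ell\ge3$.*

Evidence in excess of $\ell$ from one observation cannot speed up the test, although $T^\star$ counts all of it. TaS uses the uncapped divergence, but it obeys an upper bound for every cap at once.

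**Theorem 5 (Family-Free Bound for TaS).** *For all $m\ge2$, TaS satisfies $\mathbb E_{\boldsymbol\mu}[\tau_\delta]\le T_0(\delta)+K+2$, where*

$$T_0(\delta)=\sup\Big\{t\in\mathbb N:t\le T_m\Big(120\,\beta_{t,\delta}\log\frac2{\epsilon_t}+\frac{32m\log t}{\epsilon_t}\Big)\Big\}.$$

With the constant schedule, this is $\widetilde{\mathcal O}((\ell+mK)T_m)$ for every $m$. The standard schedule adds $\widetilde{\mathcal O}((mT_m)^2)$.

**Proof Sketch.** The empirical divergence cannot fall far below $d_m$, but a rare observation can make it much larger than $d$. That observation also contributes real evidence, which later samples can hardly erase. After $n$ pulls, the empirical divergence of an arm is thus at most about its final evidence divided by $n$. The evidence that TaS expects to collect exceeds the evidence it obtains by at most a harmonic sum. The full proof is in Appendix D.

The harmonic sum reflects the behavior of the algorithm.

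**Theorem 6 (TaS Can Lose a Factor $\log K$).** *There are universal constants $c>0$ and $K_0$ with the following property. For every $K\ge K_0$, every schedule and every sufficiently small $\delta$, there is a Bernoulli instance with $T^\star\le T_2\le30$ on which TaS has $\mathbb E_{\boldsymbol\mu}[\tau_\delta]\ge c\,\ell\log K$.*

The instance, built in Appendix E, depends on $\delta$, so this is consistent with asymptotic optimality. For the constant schedule, Theorems 5 and 6 match: over all families and all instances with $T_2\le30$,

$$\limsup_{\delta\to0}\ \sup\ \frac{\mathbb E_{\boldsymbol\mu}[\tau_\delta]}{\log(1/\delta)}=\Theta(\log K).$$

**Removing the logarithmic factor.** *Capped TaS* chooses $\boldsymbol\omega(s)$ to maximize $\max_iF_i^m(\hat{\boldsymbol\mu}(s),\cdot)$. It tracks and stops exactly as TaS does.

**Theorem 7 (Family-Free Bound for Capped TaS).** *Capped TaS satisfies $\mathbb E_{\boldsymbol\mu}[\tau_\delta]\le T_0(\delta)+K+2$, where*

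$$T_0(\delta)=\sup\big\{t\in\mathbb N:t\le T_m\beta_{t,\delta}+KS(t)+25\sqrt{mT_m\,t\log(t)/\epsilon_t}\big\}.$$

With the standard schedule and $m=\max\{2,\ell^{1/4}\}$, Capped TaS is asymptotically optimal and uses at most $(30+o(1))\ell$ samples in expectation on the instances of Theorem 6.

With the constant schedule and $m=\max\{2,\ell/K\}$, it satisfies, for $\ell\ge3$,

$$\tfrac18\,\ell T_\ell\le\mathbb E_{\boldsymbol\mu}[\tau_\delta]\le\widetilde{\mathcal O}\big((\ell+K)\,T_{\max\{2,\ell/K\}}\big).\tag{3}$$

For $\ell\ge2K$, the two sides differ only by logarithms and by the cap, which is $\ell$ on the left and $\ell/K$ on the right. For all $\ell\ge3$, the expression inside $\widetilde{\mathcal O}$ is at most $3K\ell T_\ell$, because $(m-1)T_m$ is nondecreasing. The next result therefore shows that the upper bound is tight in the worst case, up to logarithms.

**Proposition 1 (Cost of Finding a Rare Event).** *For all $K$, $\ell\ge3$ and $M>0$, there is a Bernoulli problem on which every $\delta$-correct algorithm has $\mathbb E_{\boldsymbol\mu}[\tau_\delta]\ge\max\{M,K\ell T_\ell(\boldsymbol\mu)/40\}$ for some $\boldsymbol\mu$.*

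## 6 Conclusion

The characteristic time controls finite-confidence pure exploration exactly in the exponential families of bounded skewness. In all families, capped characteristic times give upper and lower bounds with universal constants.

Two questions are left open. For the standard schedule, our bounds place the worst-case loss of TaS between order $\log K$ and order $\log\log(1/\delta)$ as $\delta\to0$. We have closed this gap only for the constant schedule. Also, Section 5 treats single-answer problems only, and its lower bound does not directly extend to multiple answers.

## A Non-Asymptotic Bound for Track-and-Stop

Give each arm an infinite i.i.d. sequence of samples, and let the sampling rule continue after stopping. Write $\hat\mu_{k,n:n'}$ for the mean of samples $n+1,\dots,n'$ of arm $k$. All upper bounds use the event

$$\mathcal E_t=\big\{(n'-n)\,d(\hat\mu_{k,n:n'},\mu_k)\le4\log t\ \text{ for all }k\text{ and }0\le n<n'\le t\big\}.$$

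By Lemma 5, it suffices to fix $t>K$ and derive the inequality defining $T_0(\delta)$ on $\mathcal E_t\cap\{\tau_\delta>t\}$. **We work on this event in the proofs of Theorems 1, 2, 5 and 7.** We write $z_s=8\log(t)/(s\epsilon_t)$. The auxiliary Lemmas 5–8 are in Appendix F.

**Lemma 1 (Stability of the Divergence).** *Let $\kappa\ge\kappa(\mu)$, $a\in(0,1]$ and $0<z\le a^2/(512\kappa^2)$. If $d(x,\mu)\le z$, then for all $\lambda\in\Theta$,*

$$|d(x,\lambda)-d(\mu,\lambda)|\le a\,d(\mu,\lambda)+17z/a.$$

*Moreover, $d(\mu,\lambda)\le1/(8\kappa^2)$ implies $d(\lambda,\mu)\le16\,d(\mu,\lambda)$.*

*Proof.* Use (1), with $\psi=\psi_\mu$. For $|u|\le1/\kappa$ we have $u^2/8\le\psi(u)\le2u^2$. For larger $|u|$, convexity gives $\psi(u)\ge|u|/(8\kappa)$. Thus $|u|\le\max\{\sqrt{8\psi(u)},8\kappa\psi(u)\}$.

Fenchel's inequality at $\pm\sqrt{z/2}$ gives $\sqrt{z/2}\,|y|\le\psi^*(y)+z\le2z$, so $|y|\le\sqrt{8z}$. Therefore

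$$|uy|\le\max\big\{8\sqrt{z\psi(u)},\ \kappa\sqrt{512z}\,\psi(u)\big\}\le a\psi(u)+16z/a.$$

Adding $\psi^*(y)\le z/a$ proves the first claim. The hypothesis of the second claim forces $|u|\le1/\kappa$, and then $d(\lambda,\mu)=\int_0^ur\psi''(r)\,\mathrm dr\le2u^2\le16\psi(u)$. ∎

**Lemma 2 (Stability of the Game).** *Let $a\in(0,1]$, and suppose $d(x_k,\mu_k)\le a^2/(512H)$ for all $k$. Then $T^\star|F_i(\boldsymbol x,\boldsymbol\omega)-F_i(\boldsymbol\mu,\boldsymbol\omega)|\le2a$ for all $i$ and $\boldsymbol\omega\in\Delta_K$.*

*Proof.* Lemma 1 gives

$$(1-a)d(\mu_k,\lambda_k)-a/T^\star\le d(x_k,\lambda_k)\le(1+a)d(\mu_k,\lambda_k)+a/T^\star.$$

Average with weights $\boldsymbol\omega$, take infima over $\neg i$, and use $F_i(\boldsymbol\mu,\boldsymbol\omega)\le1/T^\star$. ∎

*Proof of Theorem 1.* Let $i^\star$ be the correct answer, $R=64\sqrt{H\log(t)/\epsilon_t}$ and $a_s=R/\sqrt s$. If $t<R^2$, then $t\le R\sqrt t\le g(t)$. So assume $t\ge R^2$.

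For $R^2\le s\le t$, Lemma 6 gives $d(\hat\mu_k(s),\mu_k)\le z_s=a_s^2/(512H)$, so Lemma 2 applies with $a=a_s$. Every $i\ne i^\star$ has $F_i(\boldsymbol\mu,\cdot)=0$. Using Lemma 2 twice and the definition of $\boldsymbol\omega(s)$,

$$T^\star F_{i^\star}(\boldsymbol\mu,\boldsymbol\omega(s))=T^\star\max_iF_i(\boldsymbol\mu,\boldsymbol\omega(s))\ge T^\star\max_iG_i(\hat{\boldsymbol\mu}(s))-2a_s\ge1-4a_s.$$

Apply Lemma 7 with $s_0=0$, and then Lemma 2 at $\boldsymbol N(t)/t$. Since the algorithm has not stopped,

$$T^\star\beta_{t,\delta}>T^\star F_{i^\star}(\hat{\boldsymbol\mu}(t),\boldsymbol N(t))\ge t-1-KS(t)-10R\sqrt t\ge t-g(t).\qquad∎$$

## B Non-Asymptotic Bound for Sticky Track-and-Stop

*Proof of Theorem 2.* Keep $R$ and $a_s$, and again assume $t\ge R^2$. Write $\eta=\eta_{\boldsymbol\mu}$ and

$$s_0=\sqrt t+10^8KH\log(t)/(\eta^2\epsilon_t).$$

Fix $s\in[s_0,t]$, so that $\sqrt K\,a_s\le0.0064\,\eta$. Since $4K\log t\le8K\log s$, we have $\boldsymbol\mu\in C_s$.

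Let $\boldsymbol\lambda\in C_s$. Lemma 6 gives $d(\hat\mu_k(s),\lambda_k)\le2Kz_s$. Lemma 1 with $a=1/2$ then yields

$$d(\mu_k,\lambda_k)\le4Kz_s+68z_s\le72Kz_s\le1/(8H).$$

By the second part of that lemma, $d(\lambda_k,\mu_k)\le34^2Kz_s$. So Lemma 2 applies to $\boldsymbol x=\boldsymbol\lambda$ with $a=34\sqrt K\,a_s<\eta/4$. It gives $T^\star|G_i(\boldsymbol\lambda)-G_i(\boldsymbol\mu)|<\eta/2$ for every $i$, and hence $i_F(\boldsymbol\lambda)\subseteq i_F(\boldsymbol\mu)$.

The candidate set at time $s$ is therefore $i_F(\boldsymbol\mu)$, and $i_s$ is its first element $\imath$. Two applications of Lemma 2 give $T^\star F_\imath(\boldsymbol\mu,\boldsymbol\omega(s))\ge1-4a_s$. As in Appendix A, Lemmas 7 and 2 give

$$T^\star\beta_{t,\delta}>t-s_0-1-KS(t)-10R\sqrt t.$$

The claim follows from $1+\sqrt t+10R\sqrt t\le650\sqrt{Ht\log(t)/\epsilon_t}$. ∎

## C Proof of the Dichotomy

**Lemma 3 (Skewness Separates KL from Hellinger).** *For every $\mu\in\Theta$ and $h\in(0,1/2]$, there are $\mu^-,\mu^+\in\Theta$ with $d_2(\mu^-,\mu^+)\le2h$ such that $J=d(\mu^-,\mu^+)+d(\mu^+,\mu^-)$ satisfies*

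$$\gamma(\mu)\le17\,h^{-3/2}e^{3J/h}.$$

*Proof.* Write $\psi=\psi_\mu$. Choose $r>0$ with $\psi(r)+\psi(-r)=2h$, which is possible because $\psi$ diverges at the ends of its domain. Let $\mu^\pm$ correspond to $u=\pm r$. Then

$$d_2(\mu^-,\mu^+)=2(1-e^{-h})\le2h,\qquad J=2r\big(\psi'(r)-\psi'(-r)\big).$$

Let $Y=r|X-\mu|/\sigma_\mu$ with $X\sim f_\mu$, so that $\mathbb EY^2=r^2$. Since $0\le\psi(\pm r)\le1$ and $\psi'(-r)<0<\psi'(r)$,

$$\mathbb E\cosh Y=\tfrac12\big(e^{\psi(r)}+e^{\psi(-r)}\big)\in[1+h,e],$$

$$\mathbb E[Y\sinh Y]=\tfrac r2\big(\psi'(r)e^{\psi(r)}-\psi'(-r)e^{\psi(-r)}\big)\le eJ/4\le J.$$

For any $a>0$, considering $Y\le a$ and $Y>a$ separately gives

$$\cosh Y-1\le\tfrac12e^aY^2+\tfrac1aY\sinh Y.$$

Taking expectations with $a=2J/h$ yields $r^2\ge he^{-2J/h}$. Finally, $\gamma(\mu)r^3\le\mathbb EY^3\le6\,\mathbb E\cosh Y<17$. ∎

*Proof of Theorem 3.* Suppose $\gamma<\infty$, and let $\kappa=\max\{1,\gamma\}$. The function $(\psi_\mu'')^{-1/2}$ equals one at zero and is $\gamma/2$-Lipschitz. So $4/9\le\psi_\mu''\le4$ on the part of $[-1/\kappa,1/\kappa]$ inside the domain. In particular $\psi_\mu$ is bounded there, so the whole interval lies in the domain. Thus $\kappa(\mu)\le\kappa$, and Theorem 1 gives the first part.

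Suppose $\gamma=\infty$, and fix $h\in(0,1/2]$. Taking $\gamma(\mu)$ large in Lemma 3 forces $J\ge2/T$. Since $d_2$ is symmetric, we can name the pair $(\mu',\lambda)$ so that $d(\mu',\lambda)\ge1/T$ and $d_2(\mu',\lambda)\le2h$. Move $\lambda$ toward $\mu'$ until $d(\mu',\lambda)=1/T$. By Lemma 4(a), $d_2$ does not increase.

Take $\mathcal M=\{\mu',\lambda\}$ with two distinct answers. Then $T^\star(\mu')=T$ and $T_2(\mu')\ge1/(2h)$. Theorem 4 with $m=2$ gives

$$\mathbb E_{\mu'}[\tau_\delta]\ge\sqrt\delta\,\big(1-(1+\sqrt2)\sqrt\delta\big)/h.$$

The numerator is positive for $\delta\le1/6$, and $h$ is arbitrarily small. ∎

**Other sampling rules.** Consider any problem and any rule that tracks weights $\tilde\omega_k(s)\ge\epsilon_s$ with the standard schedule. The bound $N_k(t)\ge t\epsilon_t/2$ of Lemma 6 still holds. On $\mathcal E_t$, for $t\ge16R^2$, Lemma 2 shows that the stopping statistic is at least $(t\epsilon_t/2)\max_iG_i(\hat{\boldsymbol\mu}(t))\ge t\epsilon_t/(4T^\star)$. This eventually exceeds $\beta_{t,\delta}$. If $\gamma<\infty$, Lemma 5 therefore gives a bound depending only on $K,T^\star,\delta$ and $\gamma$.

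## D Bounds with Capped Divergences

### D.1 Properties of the Capped Divergence

Part (b) below follows from the variational formula for Rényi divergences (van Erven & Harremoës, 2014). We include a direct proof.

**Lemma 4 (Capped Divergence).** *For $m\ge2$:*

- *(a) $d_m(\mu,\lambda)$ increases as $\lambda$ moves away from $\mu$. Also $T_m\downarrow T^\star$, $(m-1)T_m$ is nondecreasing, and $mT_m\ge1$.*
- *(b) $d_m(\mu,\lambda)\le d(x,\lambda)+(m-1)d(x,\mu)$.*
- *(c) $\big|\sqrt{d_m(x,\lambda)}-\sqrt{d_m(\mu,\lambda)}\big|\le\sqrt{(m-1)d(x,\mu)}$.*

*Proof.* In the coordinates of (1),

$$d_m(\mu,\lambda)=m\big(1-e^{\psi(u/m)-\psi(u)/m}\big).\tag{4}$$

(a) The first claim follows from (4), since $\psi'$ is increasing. The function $\alpha\mapsto1-\int f_\mu^{1-\alpha}f_\lambda^\alpha$ is concave, vanishes at $0$ and $1$, and has derivative $d(\mu,\lambda)$ at $0$. Hence $d_m\uparrow d$, and $d_m/(m-1)$ is nonincreasing. Together with $d_m\le m$, this proves everything except the limit of $T_m$.

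Let $\boldsymbol\omega^\star$ attain $1/T^\star$, and choose $M$ with $M\omega_k^\star\ge1/T^\star$ whenever $\omega_k^\star>0$. Then $\sum_k\omega_k^\star\min\{d(\mu_k,\lambda_k),M\}\ge1/T^\star$ on $\neg i^\star$. By Dini's theorem, $d_m(\mu_k,\cdot)$ converges uniformly on the compact interval $\{d(\mu_k,\cdot)\le M+1\}$. Monotonicity outside that interval shows that $\min\{d_m(\mu_k,\cdot),M\}$ converges uniformly on $\Theta$. Thus $\liminf_m1/T_m\ge1/T^\star$.

(b) By (4) and Fenchel's inequality,

$$d_m(\mu,\lambda)\le\psi(u)-m\psi(u/m)\le\psi(u)-uy+m\psi^*(y).$$

Now use (1).

(c) Write $d_m(x,\lambda)=\int\phi(f_x,f_\lambda)$, where $\phi(p,q)=(m-1)p+q-mp^{1-1/m}q^{1/m}\ge0$. For positive $p\ne q$ and $v=(q/p)^{1/m}$,

$$\Big(\frac{\partial\sqrt\phi}{\partial\sqrt p}\Big)^2=\frac{(m-1)^2(1-v)^2}{v^m-mv+m-1}\le m-1.$$

The last step is equivalent to Bernoulli's inequality $v^{m-1}\ge1+(m-1)(v-1)$. By continuity, $\sqrt\phi$ is $\sqrt{m-1}$-Lipschitz in $\sqrt p$ on $[0,\infty)$. Conclude with the triangle inequality in $L^2$ and $\int(\sqrt{f_x}-\sqrt{f_\mu})^2\le d(x,\mu)$. ∎

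### D.2 Lower Bounds

*Proof of Theorem 4.* Assume $\mathbb E_{\boldsymbol\mu}[\tau_\delta]<\infty$ and fix $\boldsymbol\lambda\in\neg i^\star$. Let $L_t$ be the likelihood ratio of $\boldsymbol\lambda$ to $\boldsymbol\mu$ after $t$ rounds. Put $\zeta=\inf\{t:L_t>1/\delta\}$ and $\sigma=\min\{\tau_\delta,\zeta,n\}$. Ville's inequality gives $\mathbb P_{\boldsymbol\mu}(\zeta<\infty)\le\delta$.

Given the past and $A_{t+1}=k$, the expected decrease of $L_t^{1/m}$ is $L_t^{1/m}d_m(\mu_k,\lambda_k)/m$. Since $L_t\le1/\delta$ for $t<\sigma$,

$$m\delta^{1/m}\big(1-\mathbb E_{\boldsymbol\mu}L_\sigma^{1/m}\big)\le\sum_k\mathbb E_{\boldsymbol\mu}[N_k(\tau_\delta)]\,d_m(\mu_k,\lambda_k).\tag{5}$$

Let $\mathcal G$ be the event that $\sigma=\tau_\delta$ and the answer is $i^\star$. Then $\mathbb E_{\boldsymbol\mu}[L_\sigma\mathbf 1_{\mathcal G}]=\mathbb P_{\boldsymbol\lambda}(\mathcal G)\le\delta$ and $\mathbb E_{\boldsymbol\mu}L_\sigma=1$. Hölder's inequality on $\mathcal G$ and on its complement gives

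$$\mathbb E_{\boldsymbol\mu}L_\sigma^{1/m}\le\delta^{1/m}+\mathbb P_{\boldsymbol\mu}(\mathcal G^c)^{1-1/m}.$$

Moreover, $\limsup_{n\to\infty}\mathbb P_{\boldsymbol\mu}(\mathcal G^c)\le2\delta$. The infimum over $\boldsymbol\lambda$ of the right side of (5) is at most $\mathbb E_{\boldsymbol\mu}[\tau_\delta]/T_m$, which proves the bound. For $m=\ell\ge3$, the coefficient of $\ell T_\ell$ is at least $e^{-1}(1-e^{-1}-2e^{-2})>1/8$. ∎

*Proof of Proposition 1.* Let $j\ge2M$ be an integer and $p=1/(10j)$. The model $\boldsymbol\lambda=(q,\dots,q)$ has answer $0$. For each $k$, the model $\boldsymbol\mu^k$ obtained by replacing coordinate $k$ with $p$ has answer $1$. As $q\to0$,

$$d_\ell(p,q)\to\ell\big(1-(1-p)^{1-1/\ell}\big)\ge(\ell-1)p.$$

So we can fix $q<p$ with $\ell T_\ell(\boldsymbol\mu^k)\le2/p=20j$.

Under $\boldsymbol\lambda$, some arm $k$ receives at most $j$ pulls in expectation during the first $jK$ rounds. Couple the runs under $\boldsymbol\lambda$ and $\boldsymbol\mu^k$ so that each pull of $k$ separates them with probability $p-q$. They separate within $jK$ rounds with probability at most $1/10$.

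If $\mathbb E_{\boldsymbol\mu^k}[\tau_\delta]\le jK/2$, then the algorithm answers $1$ within $jK$ rounds with probability at least $1/2-\delta$ under $\boldsymbol\mu^k$. Under $\boldsymbol\lambda$ it does so with probability at least $2/5-\delta>\delta$, a contradiction. Finally, $jK/2\ge\max\{M,K\ell T_\ell(\boldsymbol\mu^k)/40\}$. ∎

### D.3 Upper Bounds

*Proof of Theorem 5.* We may assume $t\epsilon_t\ge32mT_m\log t$, since otherwise the required inequality holds. Consider the integers $s\in[t/2,t)$, of which there are at least $t/3$. They satisfy $s\epsilon_t\ge16\log t$, and Lemma 6 gives $d(\hat\mu_k(s),\mu_k)\le z:=1/(2mT_m)$.

*Each round has positive empirical value.* A wrong answer $i$ has $G_i(\hat{\boldsymbol\mu}(s))\le z$, because $\boldsymbol\mu\in\neg i$. By Lemma 4(b),

$$G_{i^\star}(\hat{\boldsymbol\mu}(s))\ge1/T_m-(m-1)z=1/(2T_m)+z.$$

So $\boldsymbol\omega(s)$ is optimal for $i^\star$, and every $\boldsymbol\lambda\in\neg i^\star$ satisfies

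$$\sum_k\omega_k(s)\,d(\hat\mu_k(s),\lambda_k)\ge1/(2T_m).\tag{6}$$

*Evidence is nearly monotone.* The log-likelihood ratio of $\mu_k$ to $\lambda_k$ on samples $n+1,\dots,n'$ of arm $k$ is

$$\Lambda_{n:n'}=(n'-n)\big(d(\hat\mu_{k,n:n'},\lambda_k)-d(\hat\mu_{k,n:n'},\mu_k)\big)\ge-4\log t.$$

Use $\Lambda_{0:n}=\Lambda_{0:n'}-\Lambda_{n:n'}$ with $n=N_k(s)$ and $n'=N_k(t)$, where an empty block contributes zero. This gives

$$N_k(s)\,d(\hat\mu_k(s),\lambda_k)\le N_k(t)\,d(\hat\mu_k(t),\lambda_k)+8\log t.\tag{7}$$

*The harmonic sum.* With $W_k$ as in Lemma 6, we have $\omega_k(s)\le2(W_k(s+1)-W_k(s))$. Since $W_k(s+1)\ge16\log t$, we also have $N_k(s)\ge W_k(s+1)-1-\log K\ge W_k(s+1)/2$. Therefore

$$\sum_{t/2\le s<t}\frac{\omega_k(s)}{N_k(s)}\le4\log\frac{W_k(t)}{W_k(\lceil t/2\rceil)}\le4\log\frac2{\epsilon_t}.\tag{8}$$

Sum (6) over $s$, apply (7) and (8), and take the infimum over $\boldsymbol\lambda$. Since $2K\log t\le\beta_{t,\delta}$,

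$$\frac t{6T_m}\le4\log\frac2{\epsilon_t}\,\Big(F_{i^\star}(\hat{\boldsymbol\mu}(t),\boldsymbol N(t))+8K\log t\Big)\le20\,\beta_{t,\delta}\log\frac2{\epsilon_t}.\qquad∎$$

*Proof of Theorem 7.* Now let $R^2=8mT_m\log(t)/\epsilon_t$. We may assume $t\ge R^2$. For $R^2\le s\le t$, Lemmas 6 and 4(c) and the triangle inequality in $L^2(\boldsymbol\omega)$ give

$$\Big|\sqrt{T_mF_i^m(\hat{\boldsymbol\mu}(s),\boldsymbol\omega)}-\sqrt{T_mF_i^m(\boldsymbol\mu,\boldsymbol\omega)}\Big|\le\sqrt{mT_mz_s}=R/\sqrt s$$

for all $i$ and $\boldsymbol\omega\in\Delta_K$. Using this twice, as in Theorem 1, gives $\sqrt{T_mF_{i^\star}^m(\boldsymbol\mu,\boldsymbol\omega(s))}\ge1-2R/\sqrt s$. Hence $T_mF_{i^\star}^m(\boldsymbol\mu,\boldsymbol\omega(s))\ge1-4R/\sqrt s$.

By Lemma 4(b) and the definition of $\mathcal E_t$,

$$\beta_{t,\delta}>F_{i^\star}(\hat{\boldsymbol\mu}(t),\boldsymbol N(t))\ge F_{i^\star}^m(\boldsymbol\mu,\boldsymbol N(t))-4mK\log t.$$

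Lemma 7 now yields

$$t\le T_m\beta_{t,\delta}+KS(t)+8R\sqrt t+1+4mKT_m\log t.$$

Each of the last two terms is at most $R^2/4\le R\sqrt t/4$, and $8.5\sqrt8<25$. ∎

## E A Hard Instance for Track-and-Stop

In this instance, rare successes make TaS overestimate the information in many arms. It samples those arms too little and neglects a reliable arm. New successes arrive before the old estimates have been corrected.

*Proof of Theorem 6.* Fix $K$ large enough and let $\delta\to0$. Define

$$\rho=10^{-4}\log K,\quad t=\lfloor\rho\ell\rfloor,\quad S=S(t),\quad p=\frac1{K^{3/4}S},\quad B=\frac\ell{20K^{1/4}},\quad q=e^{-B}.$$

Then $S\to\infty$ and $S\le\rho\ell/(2K)$. The problem has three models,

$$\boldsymbol\mu=(\tfrac12,\tfrac12,p,\dots,p),\qquad\boldsymbol\lambda=(\tfrac12,\tfrac34,q,\dots,q),\qquad\boldsymbol\lambda'=(\tfrac34,\tfrac12,p,\dots,p).$$

The answer is $0$ at $\boldsymbol\mu$ and $1$ otherwise. Equal weights on arms 1 and 2 show that $T_2(\boldsymbol\mu)\le2/d_2(\frac12,\frac34)<30$.

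Call arms $3,\dots,K$ *rare*. A rare arm is *active* once it has produced a success, and *heavy* once it has more than $\sqrt K\,S$ samples. For a rare arm with $j$ successes in $n\le t$ samples,

$$j\big(B-\log(et)\big)\le n\,d(j/n,q)\le jB+2nq.\tag{9}$$

For small $\delta$, the left side is at least $B/2$ whenever $j\ge1$. Put

$$s_1=\lceil S\rceil,\qquad s_2=B\log K,\qquad Q=\frac B{2\sqrt K\,S}\ge\frac{K^{1/4}}{20\rho}\ge1.$$

*Step 1: the oracle weights.* Write $c_k(s)=d(\hat\mu_k(s),\lambda_k)$ and $c_k'(s)=d(\hat\mu_k(s),\lambda_k')$. Let $\mathcal A$ be the event that, for all $s\ge s_1$,

$$c_1'(s),c_2(s)\in[0.1,0.2],\qquad c_1(s)\le0.01,\qquad c_k'(s)\le0.01\ \text{ for }k\ge2.$$

Every arm has at least $S(s_1)-\log K\to\infty$ samples at time $s_1$, and $d(\frac12,\frac34)\approx0.144$. Summing the Chernoff bound (10) over sample sizes shows that $\mathbb P(\mathcal A)\to1$.

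Work on $\mathcal A$, with $s_1\le s\le t$. Answer $1$ has empirical value at most $0.01$, while answer $0$ has value at least $0.05$. So $\boldsymbol\omega(s)$ maximizes $V(\boldsymbol\omega)=\min\{\langle\boldsymbol\omega,\boldsymbol c\rangle,\langle\boldsymbol\omega,\boldsymbol c'\rangle\}$. This has three consequences.

- (a) $\langle\boldsymbol\omega(s),\boldsymbol c(s)\rangle\le0.2$. Otherwise a small move toward the point mass on arm 1 would increase $V$.
- (b) An inactive rare arm has weight zero. Both of its coefficients are at most $0.01$, so splitting its weight equally between arms 1 and 2 would increase both inner products.
- (c) If some active arm $k$ is not heavy, then $1-\omega_1(s)\le1/Q$. Indeed, $c_k\ge Q$ by (9). Putting weight $0.2/Q$ on $k$ and the rest on arm 1 gives $V\ge(1-0.2/Q)c_1'$. On the other hand, $V(\boldsymbol\omega)\le(1-0.9(1-\omega_1))c_1'$ for every $\boldsymbol\omega$.

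*Step 2: few arms are heavy.* Let $U_k(s)=S+1+\sum_{r<s}\omega_k(r)$. Lemma 6 gives $N_k(s)\le U_k(s)$, and $U_k(s_1)\le4S$. By (9) and (b), every rare arm satisfies, for $s_1\le r<t$,

$$\omega_k(r)c_k(r)\ge\frac B2\,\frac{\omega_k(r)}{U_k(r)}\ge\frac B2\log\frac{U_k(r+1)}{U_k(r)}.$$

If $k$ is heavy at time $s$, the sum over $s_1\le r<s$ is at least $(B/2)\log(\sqrt K/4)\ge s_2/5$. By (a), these sums total at most $s/5$. So at most $s/s_2$ arms are heavy at time $s$.

*Step 3: more arms are active.* Since the schedule is nonincreasing, $S(s)\ge sS/t$ for $s\le t$. Also $s_2/t\ge500K^{-1/4}$. Fix $j\ge0$ with $2^js_2\le t$. For small $\delta$, every arm has at least $n_j=\lceil2^js_2S/(2t)\rceil$ samples at all times $s\ge2^js_2$.

The number of rare arms with a success among their first $n_j$ samples is binomial. Since $pn_j\le1$, its mean is at least $(K-2)pn_j/2\ge100\cdot2^j$. By Chebyshev's inequality, it is at most $2^{j+1}$ with probability at most $0.04\cdot2^{-j}$. Hence, on an event $\mathcal B$ of probability at least $0.92$, more than $s/s_2$ arms are active at every $s\in[s_2,t]$.

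*Step 4: the sample counts.* Work on $\mathcal A\cap\mathcal B$, with $s_1\le s\le t$. If $s\ge s_2$, Steps 2 and 3 show that (c) applies. If $s<s_2$, no arm is heavy, so either (c) applies or all rare arms have weight zero by (b).

We have $t/Q\le40\rho K^{3/4}S\le20\rho^2K^{-1/4}\ell$. For large $K$ and small $\delta$, Lemma 6 therefore gives

$$\sum_{k\ge3}N_k(t)\le K(S+1)+s_1+t/Q\le2KS,\qquad N_2(t)\le S+2+s_1+s_2+t/Q\le\ell/8.$$

*Step 5: TaS has not stopped.* In order of collection, the samples of the rare arms are i.i.d. Bernoulli($p$). By Markov's inequality, the first $\lfloor2KS\rfloor$ of them contain at most $10K^{1/4}$ successes on an event $\mathcal C$ of probability at least $0.8$.

On $\mathcal A\cap\mathcal B\cap\mathcal C\cap\mathcal E_t$, inequality (9) and $c_2\le\log4$ give, for all $K\le s\le t$,

$$F_0(\hat{\boldsymbol\mu}(s),\boldsymbol N(s))\le\langle\boldsymbol N(s),\boldsymbol c(s)\rangle\le4\log t+\frac\ell8\log4+\frac\ell2+2tq<\ell.$$

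Also $F_1(\hat{\boldsymbol\mu}(s),\boldsymbol N(s))\le4K\log t<\ell$. Thus $\mathbb P(\tau_\delta>t)\ge0.72-o(1)$, and $\mathbb E_{\boldsymbol\mu}[\tau_\delta]\ge\rho\ell/2$ for small $\delta$. ∎

## F Auxiliary Tools

We use the Chernoff bound for the mean $\bar X_n$ of $n$ independent samples from $f_\mu$:

$$\mathbb P\big(n\,d(\bar X_n,\mu)\ge z\big)\le2e^{-z}.\tag{10}$$

**Lemma 5 (Good Event).** *For $t\ge2$, $\mathbb P(\mathcal E_t^c)\le K/(t(t-1))$. If $\mathcal E_t\subseteq\{\tau_\delta\le t\}$ for all $t>\max\{K,T_0\}$, then $\mathbb E[\tau_\delta]\le T_0+K+2$.*

*Proof.* A union bound in (10) gives $\mathbb P(\mathcal E_t^c)\le K(t+1)/t^3\le K/(t(t-1))$. These bounds sum to one over $t>K$. Now use $\mathbb E[\tau_\delta]=\sum_{t\ge0}\mathbb P(\tau_\delta>t)$. ∎

**Lemma 6 (C-Tracking).** *Let $W_k(s)=\sum_{r<s}\tilde\omega_k(r)$. For any tracked sequence in $\Delta_K$,*

$$W_k(s)-\log K\le N_k(s)\le W_k(s)+1.$$

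*If $t>K$, $s\le t$ and $s\epsilon_t\ge2\log t$, then $s\ge K$ and $N_k(s)\ge s\epsilon_t/2$. On $\mathcal E_t$, it follows that $d(\hat\mu_k(s),\mu_k)\le z_s$.*

*Proof.* The displayed inequality is Theorem 6 of Degenne et al. (2020). The rest follows from $\epsilon_t\le1/(2K)$ and $W_k(s)\ge S(s)\ge s\epsilon_t$. ∎

**Lemma 7 (Summing Values).** *Let $\Phi$ be an infimum of linear forms with nonnegative coefficients. Let $t>K$, $s_0\ge0$ and $2\log(t)/\epsilon_t\le R^2\le t$. If $\Phi(\boldsymbol\omega(s))\ge1-4R/\sqrt s$ for $\max\{s_0,R^2\}\le s<t$, then*

$$\Phi(\boldsymbol N(t))\ge t-s_0-1-KS(t)-8R\sqrt t.$$

*Proof.* The assumed inequality also holds for $1\le s<R^2$, where its right side is negative. Since $S(t)\ge\log K$, Lemma 6 gives $\boldsymbol N(t)\ge\sum_{s<t}(1-K\epsilon_s)\boldsymbol\omega(s)$ coordinatewise. The function $\Phi$ is nonnegative, monotone, homogeneous and superadditive on $\mathbb R_+^K$. Hence

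$$\Phi(\boldsymbol N(t))\ge\sum_{\max\{1,s_0\}\le s<t}\big(1-K\epsilon_s-4R/\sqrt s\big).$$

Conclude with $\sum_{s=1}^ts^{-1/2}\le2\sqrt t$. ∎

**Lemma 8 (Correctness).** *The stopping and recommendation rules are $\delta$-correct for any sampling rule.*

*Proof.* Let $Z_k=\sup_{n\ge1}\{n\,d(\hat\mu_{k,0:n},\mu_k)-\log(2n(n+1))\}$. These variables are independent, and (10) gives $\mathbb P(Z_k>z)\le e^{-z}$. Comparison with a Gamma variable yields $\mathbb P(\sum_kZ_k\ge Ky)\le e^{-K(y-1-\log y)}$ for $y\ge1$.

Take $y=\ell/K+2+\log(1+\ell/K)$. Since $y\le e(1+\ell/K)$, this probability is at most $\delta$. On the complementary event, for every $t$,

$$\sum_kN_k(t)\,d(\hat\mu_k(t),\mu_k)<Ky+K\log(4t^2)\le\beta_{t,\delta}.$$

A wrong answer $i$ has $\boldsymbol\mu\in\neg i$, so its statistic never reaches the threshold. ∎
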